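# A Square-Root Law for Labor Staffing from Pass/Fail Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulator of a service system accepts only whole numbers of workers, and the service levels it reports need not be concave in those numbers. We ask how close to the globally optimal staffing one can get with a polynomial simulation budget. We assume only that extra workers do no harm and that the feasible staffings are the integer points of a convex set. For $N$ worker pools of size at most $W$, we give a simultaneous perturbation algorithm that uses polynomially many pass/fail tests. It returns a feasible staffing whose cost exceeds the optimum by at most $\sqrt W\,\mathrm{polylog}(NW)$ workers per pool. The square root is necessary: an excess below a small constant times $\sqrt W$ requires $\exp(\Omega(N/W))$ tests, even if each test returns the exact value of a convex constraint. Without monotonicity, the unavoidable excess in high dimension rises to $W/4$. The algorithm extends to quasiconvex long-run average costs and constraints observed along one continuously running simulation.

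## 1 Introduction

The workers of a service system are divided into pools by shift and skill level. A staffing assigns an integer to each pool. It is feasible if the queues stay under control and the service level agreements (SLAs) are met. In realistic systems, feasibility can be checked only by simulation.

Prashanth et al. (2013) model the choice of a staffing as a constrained Markov cost process. They solve it with simultaneous perturbation stochastic approximation (SPSA) and a randomized projection onto the integers. Their thesis is that this continuous technique remains effective for discrete problems with constraints. Their convergence results, however, concern stationary points of an interpolated Lagrangian. Because the projection is constant near each integer point, every staffing is such a stationary point. This leaves open how good a staffing any efficient simulation-based method can guarantee.

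There are two obstacles. First, fractional staffings cannot be simulated, and unit finite differences of a convex function need not form a subgradient. Second, the constraint functions are not convex to begin with. SLA attainment is typically S-shaped, and queue stability is reported as an indicator. At best one can hope that the feasible *region* is convex. Slopes then carry no reliable information, and a simulation amounts to a pass/fail test of one integer point.

We determine, up to logarithmic factors, the best guarantee that such tests can give uniformly in the number of pools.

### 1.1 Contributions to theory and methodology

- **An algorithm.** Our algorithm SAFE (Staff Allocation from Feasibility Evaluations) has a polynomial budget. It comes within $\sqrt W\,\mathrm{polylog}(NW)$ workers per pool of the global optimum (Theorem 1 and Corollary 1). It needs no smoothness, Lipschitz constant or Slater condition.
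- **A matching lower bound.** The order $\sqrt W$ cannot be improved once $N\ge W\log^2W$ (Theorem 2). This holds even when exact convex values are observed. In this regime, one bit per simulation is therefore as good as the exact value, up to logarithms.
- **The role of monotonicity.** For general convex regions in high dimension, no polynomial method beats $W/4$ workers per pool (Theorem 3).

The main task is to compute a cutting plane at an infeasible staffing. We first move to a better place to measure it. A local search increases a logarithmic potential over *infeasible* staffings. Where the search stops, the boundary is nearly flat, and the potential supplies approximate exchange rates between the pools. We then perturb the pools simultaneously, by Poisson numbers of balanced exchanges, and read off the position of the boundary by varying a single pool. A convexity inequality for Poisson perturbations shows that the resulting cut is valid in expectation.

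### 1.2 Contributions to practice

The guarantee is global, is expressed in workers, and treats the dispatching policy as a black box. The lower bound shows that a better guarantee for many pools must use more of the queueing structure than monotonicity and convexity. The results are asymptotic. Our logarithmic and polynomial factors are large, and we do not claim that SAFE, with the constants below, is competitive on small systems.

## 2 Related Work

### 2.1 Service Systems

Atlason et al. (2004) and Cezik and L'Ecuyer (2008) combine simulation with cutting planes under concavity assumptions on the service levels. Feldman and Mandelbaum (2010) analyze stochastic approximation under convexity. Atlason et al. (2008) allow S-shaped curves by assuming pseudoconcavity, and their setting is the closest to ours. The cutting plane analyses require valid cuts, which finite differences need not provide (see Atlason et al. 2003). Proposition 7 provides valid randomized cuts, at the price of a margin that Theorem 2 shows to be necessary.

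### 2.2 Stochastic Optimization

SPSA is due to Spall (1992), and Wang (2013) studies a discrete version. Zhang et al. (2020) obtain polynomial budgets for $L^\natural$-convex functions, a much narrower class than ours. Larson et al. (2020) minimize general convex functions exactly from values at integer points, without a polynomial bound. Exact convex integer optimization has exponential oracle complexity (see Basu 2021).

Optimization from a membership oracle is polynomial when queries can be placed with fine precision (Grötschel et al. 1988; Lee et al. 2018). Vempala (2026) gives a nearly quadratic lower bound in that model. Integer queries determine the distance to our feasible region along $(1,\dots,1)$ only to within a constant. The approximately convex minimization algorithm of Belloni et al. (2015) turns this into an excess of $O(N)$ workers per pool, which is vacuous for $N\ge W$. For general approximately convex functions, a polynomial loss in the dimension is unavoidable (Singer and Vondrák 2015; Risteski and Li 2016). To our knowledge, no earlier guarantee from integer membership queries depends only logarithmically on $N$.

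Several of our ingredients are borrowed. Lee et al. (2018) obtain a separating hyperplane by differentiating a height function. Reading prices from the maximizer of a sum of logarithms goes back to Eisenberg and Gale (1959). Locating a smooth point by optimizing a perturbed function is the idea of smooth variational principles (Borwein and Preiss 1987). We also use the Poisson identity of Chen (1975) and the relaxation method of Agmon (1954). Our lower bounds hide a random sign vector, as in Feige et al. (2011) and Singer and Vondrák (2015).

Section 3 formulates the problem and Section 4 describes the algorithm. Sections 5 and 6 state the results, and the appendices contain the proofs.

## 3 Problem Formulation

### 3.1 Constrained parameterized Markov cost process

Let $\mathcal D=\{0,\dots,W\}^N$. Each staffing $x\in\mathcal D$ determines a transition kernel $P_x$ on a common state space, with stationary law $\pi_x$. At each step we observe a single-stage cost $c\in[0,1]$ and constraint functions $g_1,\dots,g_q\in[-1,1]$ of the state. The staffing may be changed at any step, but the state cannot be reset. Put
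$$J(x)=\pi_x(c),\qquad G(x)=\max_{j\le q}\pi_x(g_j).$$
A staffing is *feasible* if $G(x)\le0$. In the *pass/fail model*, $G$ is the indicator of infeasibility and is observed exactly.

We write $\mathbf 1$ for the all-ones vector and $e_i$ for the unit vectors. The symbols $\odot$ and $\wedge$ denote the coordinatewise product and minimum. A vector indexed by a subset of the pools is extended by zero.

### 3.2 The Objective

We compete with the best feasible staffing after $r$ workers have been added to each of its pools:
$$J_r^*=\min\{J(y+r\mathbf 1):\ y\in\mathcal D,\ y+r\mathbf 1\in\mathcal D,\ G(y)\le0\}.$$
The aim is to attain $J_r^*$ with a polynomial budget, for $r$ as small as possible.

### 3.3 Assumptions

**(A1)** There is a known integer $t_{\rm mix}$ such that $\|P_x^{t_{\rm mix}}(z,\cdot)-\pi_x\|_{\rm TV}\le1/4$ for every staffing $x$ and state $z$.

**(A2)** In each coordinate, $G$ is nonincreasing and $J$ is nondecreasing.

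**(A3)** Every sublevel set of $G$ and of $J$ is the intersection of $\mathcal D$ with a convex set.

Assumption (A1) is used only to estimate $J$ and $G$. Assumptions (A2) and (A3) are preserved by arbitrary nondecreasing transformations of the outputs. They allow S-shaped curves, plateaus and jumps. They are modeling assumptions, and we do not assert that every dispatching policy satisfies them.

## 4 Our algorithm

Fix a tolerance $\epsilon\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$p=\lceil C_0\log(2NW)\rceil,\qquad \Lambda=p^3,\qquad s=\lceil\Lambda^7\sqrt W\rceil,\qquad r=8s+1,$$
$$R=\frac s{\Lambda^9},\qquad B=\frac s{\Lambda^{12}},\qquad \delta=e^{-p/2},\qquad \kappa=\frac{\epsilon}{8Ns\Lambda},\qquad \zeta=\delta\kappa .$$
We assume $r\le W$, since otherwise $J_r^*$ is undefined. Then $\sqrt W\ge\Lambda^7$, and hence
$$B\ge\Lambda^2,\qquad \frac BR=\frac1{\Lambda^3},\qquad \frac B{R^2}=\frac{\Lambda^6}s,\qquad R^2\le W\le\frac{s^2}{\Lambda^{14}}. \tag{1}$$

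Extend $G$ to $\mathbb Z^N$ by $G(x)=G(x\wedge W\mathbf 1)$ for $x\ge0$, and by $G(x)=+\infty$ otherwise. The symbols $\hat J$ and $\hat G$ denote estimates with error at most $\zeta$.

### 4.1 Exchange moves

The algorithm keeps a continuous parameter $\theta\in[0,W]^N$ and searches among infeasible integer points $x$ above it. Given $\theta$ and $x$, let
$$S=\{i:x_i<W\},\qquad n=|S|.$$
Only pools in $S$ are moved. For $i\in S$ put
$$d_i=x_i-\theta_i,\qquad h_i=\lfloor d_i/s\rfloor,\qquad w_i=1+np\,(2s/d_i)^p,\qquad \gamma_i=sw_ih_i/d_i .$$
A *move* $k\in\mathbb Z^S$ takes $x$ to $x+h\odot k$. The weight $\gamma_i$ acts as the price of one step in pool $i$. Write $Q(k)=\sum_i\gamma_ik_i^2$. Lemma 4 shows that the search maintains
$$d_i\ge s,\qquad \gamma_i\ge\tfrac12\quad(i\in S),\qquad \sum_{i\in S}\gamma_i\le\Lambda n. \tag{2}$$

Let $S_0=\{i\in S:\gamma_i\le2\Lambda\}$ and $S_1=\{i\in S:\gamma_i\le R^2\}$. Then $S_0\subseteq S_1$ and $|S_0|\ge n/2$. Fix a pool $o\in S_0$, which will be used for measurement.

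We balance each pool $i\in S\setminus S_0$ against cheap pools. List $S_0$ repeatedly in cyclic order. Each such $i$ in turn takes the next unused entries of the list, until their total weight first reaches $\gamma_i$. Let $\nu_i\in\mathbb Z_+^{S_0}$ count these entries. Define
$$Am=m-\sum_{i\in S\setminus S_0}m_i\nu_i,\qquad A^{-1}k=k+\sum_{i\in S\setminus S_0}k_i\nu_i,\qquad \beta=A^{T}\gamma .$$
For $m\in\mathbb Z^S$, let $k(m)$ be the point of $Am+\mathbb Ze_o$ with $B-\gamma_o<\langle\gamma,k(m)\rangle\le B$. Call $m$ *small* if
$$Q(m)\le\Lambda^2R^2\qquad\text{and}\qquad|\langle\beta,m\rangle|\le\Lambda^2R .$$

Let $\rho=R^2/n$. A *perturbation* is a random vector $\Delta$ supported on $S_1$, with $\Delta_i=P_i^+-P_i^-$. The variables $P_i^\pm$ are independent and Poisson with mean $\rho/2$.

The *trial moves* at $x$ are the following, with both choices of sign.

- **(a)** For $i\in S_1$, the moves $k(\pm R_ie_i)$, where $R_i=\lfloor R/\sqrt{\gamma_i}\rfloor$.
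- **(b)** For $i\in S\setminus S_1$, the moves $A(\sigma_i\pm e_i)$. Here $B_i=B\gamma_i/R^2\in[B,\gamma_i]$, and $\sigma_i$ is an integer vector with $0\le\sigma_i\le\nu_i$ and $B_i\le\langle\gamma,\sigma_i\rangle\le B_i+2\Lambda$. It is obtained by adding the entries counted by $\nu_i$ one at a time.
- **(c)** For each of $\lceil\delta^{-2}\rceil$ fresh independent perturbations, the moves $k(\pm3\Delta)$, provided that $3\Delta$ is small.

### 4.2 Simultaneous perturbation estimate of a cut

**Procedure Cut$(G,\theta,x)$.** The input satisfies $\theta\in[0,W]^N$, $x\in\mathcal D$, $x\ge\theta+4s\mathbf 1$ and $G(x)>\epsilon/2$.

1. Set $t=\epsilon/2$.
2. If $S$ is empty, return $0$. Otherwise form the trial moves at $x$.
3. If some trial move has $\hat G(x+h\odot k)>t-2\kappa$, replace $(x,t)$ by $(x+h\odot k,\ t-3\kappa)$ and go to step 2.
4. Draw a fresh perturbation $\Delta$. Obtain $\hat G(x+h\odot k)$ for every $k\in A\Delta+\mathbb Ze_o$ with $|\langle\gamma,k\rangle|\le B$.
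5. Draw $\tau$ independently and uniformly from $[t-\kappa,t]$. Let $\hat\phi$ be the least value of $\langle\gamma,k\rangle$ among the points of step 4 whose estimate is at most $\tau$. Put $\hat\phi=B$ if there is no such point.
6. Return the vector $a$ supported on $S$ with
$$a_i=\frac1{nsh_i}\Big(\gamma_i-\frac{\hat\phi}{\rho}\,\langle\Delta,A^{-1}e_i\rangle\Big). \tag{3}$$

The levels $t$ and $\tau$ serve only to absorb estimation error.

### 4.3 Update rule of SAFE

For $J_0=0,\epsilon,2\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon$ in turn, start from $\theta=0$ and repeat the following steps $40N^2W$ times.

1. Put $x=\lceil\theta\rceil+4s\mathbf 1$.
2. If $\hat G(x)>3\epsilon/4$, put $a=\mathrm{Cut}(G,\theta,x)$.
3. Otherwise, if $\hat J(x)>J_0+3\epsilon/4$, let $G'(z)=J(W\mathbf 1-z)-J_0$ for $z\in\mathcal D$ and put
$$a=-\mathrm{Cut}\big(G',\ (W-r)\mathbf 1-\theta,\ W\mathbf 1-x\big).$$
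4. If neither case applies, stop and output $x$.
5. Replace $\theta$ by the Euclidean projection of $\theta+\frac W{2N}a$ onto $[0,W-r]^N$.

If all levels are exhausted, SAFE reports failure.

## 5 Notes on convergence

This section states the results in the order in which they are used. The proofs are in Appendix A.

### Step 1: Extension to the convex hull and estimation

For $\tau\in\mathbb R$, let $K_\tau=\mathrm{conv}\{x\in\mathcal D:G(x)\le\tau\}+\mathbb R_+^N$. This set is closed and convex.

**Lemma 1.** *Under (A2) and (A3), a point $x\in\mathbb Z^N$ lies in $K_\tau$ if and only if $G(x)\le\tau$.*

**Lemma 2.** *Under (A1), from any state, $O\big(t_{\rm mix}\zeta^{-2}\log(4/\zeta)\log(4q/\eta)\big)$ steps under a staffing $x$ give estimates of $J(x)$ and $G(x)$ whose errors are at most $\zeta$, with probability at least $1-\eta$.*

In Steps 2–4 we assume that all errors are at most $\zeta$. They may depend on the past in any way.

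### Step 2: Analysis of the local search

Call a move $k$ *improving* if
$$\|k\|_\infty\le s/\Lambda\qquad\text{and}\qquad\langle\gamma,k\rangle\ge1+\Lambda Q(k)/s .$$

**Lemma 3.** *Suppose that (2) holds. Then:*

1. *$\|A^{-1}k\|_\infty\le9\Lambda\|k\|_\infty$ for every $k\in\mathbb R^S$.*
2. *Every trial move is improving, and the moves of type (b) satisfy $\langle\gamma,k\rangle\le2B_i$.*
3. *The vector $3\Delta$ is small with probability at least $1-\delta$.*

At a state $(x,t)$ of the search, call $\Delta$ *good* if $3\Delta$ is small and $G(x+h\odot k(\pm3\Delta))\le t-\kappa$ for both signs. Call the state *reliable* if a fresh perturbation is good with probability at least $1-2\delta$.

**Lemma 4.** *Cut makes at most $Ns\Lambda$ moves. Throughout, (2) holds and $G(x)>t\ge\kappa$. The probability that it reaches step 4 in an unreliable state is at most $(Ns\Lambda+1)\delta$.*

### Step 3: The height function

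Fix a reliable state in which step 4 is reached, and fix $\tau\in[t-\kappa,t]$. Let $\phi^\circ(\Delta)$ be the value that step 5 would produce from exact values of $G$. The next lemma says that $\phi^\circ$ is close to a convex function with small slopes.

**Lemma 5.** *There is a convex function $\psi:\mathbb R^S\to\mathbb R$ with the following properties.*

1. *$\psi(0)\ge0$, and $\psi(A^{-1}k)\le\langle\gamma,k\rangle$ for every $k\in\mathbb R^S$ with $x+h\odot k\in K_\tau$.*
2. *$\psi$ is $L_i$-Lipschitz in coordinate $i$, where $\sum_{i\in S_1}L_i\le6n/\Lambda^2$ and $\sum_{i\in S\setminus S_1}L_i\le5\Lambda^7n/s$.*
3. *$E\psi(3\Delta)\le2B$ and $E\big(\phi^\circ(\Delta)-\psi(\Delta)\big)^2\le9\Lambda^2$.*

### Step 4: Validity of the cut

The mean of a simultaneous perturbation estimate on the lattice need not be an average of subgradients. For Poisson perturbations it satisfies the following substitute for the subgradient inequality.

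**Lemma 6.** *Let $\psi:\mathbb R^{S_1}\to\mathbb R$ be convex and Lipschitz, with $\psi(0)\ge0$, and put $g=E[\psi(\Delta)\Delta]/\rho$. Then $g_i=\frac12E[\psi(\Delta+e_i)-\psi(\Delta-e_i)]$. Moreover, if $V\ge3\rho$ and $\|v\|_\infty\le V$, then*
$$\langle g,v\rangle\le\psi(v)+\frac V\rho\,E\psi(3\Delta).$$

**Proposition 7.** *Let $G$ satisfy (A2) and (A3). For every feasible $y\in\mathcal D$, the output of Cut$(G,\theta,x)$ satisfies*
$$E\langle a,y-\theta\rangle\ge\tfrac12,\qquad E\|a\|_2^2\le N/W .$$

### Step 5: Analysis of the $\theta$-recursion

**Theorem 1.** *Assume (A1)–(A3). Let $r=O\big(\sqrt W\log^{21}(2NW)\big)$ be as in Section 4, and suppose that $J_r^*$ is defined. With probability at least $4/5$, SAFE outputs a staffing $x\in\mathcal D$ with*
$$G(x)\le\epsilon,\qquad J(x)\le J_r^*+2\epsilon .$$
*It uses $t_{\rm mix}\log(2q)\,(2NW/\epsilon)^{O(1)}$ steps of a single simulation.*

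**Corollary 1.** *Let a nonempty set $F\subseteq\mathcal D$ be closed upward in $\mathcal D$ and equal to the intersection of $\mathcal D$ with a convex set. Let $\omega\in\mathbb R_+^N$ be a nonzero vector of wages. Using $(2NW)^{O(1)}$ membership tests at points of $\mathcal D$, one can find, with probability at least $4/5$, a point $x\in F$ with*
$$\langle\omega,x\rangle\le\min_{y\in F}\langle\omega,y\rangle+O\big(\sqrt W\log^{21}(2NW)\big)\sum_i\omega_i .$$

## 6 Lower bounds

In this section $N$ is even, the objective is the headcount $\sum_ix_i$, and OPT is its minimum over feasible staffings. Algorithms may be adaptive and randomized, with unlimited computation. The proofs are in Appendix B.

**Theorem 2.** *Let $r_0\ge1$ be an integer with $W\ge1728r_0^2$. Suppose that an algorithm observes exact values of a convex nonincreasing function $G$ at integer points. If, for every such $G$ with a feasible staffing, it finds with probability at least $1/2$ a feasible staffing of headcount below $\mathrm{OPT}+r_0N$, then in the worst case it makes at least*
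$$\tfrac12\exp\big(N/(40000\,r_0^2)\big)-1$$
*queries.*

Pass/fail answers can be computed from exact values, so the bound applies to the setting of Corollary 1. For $r_0$ of order $\sqrt W$ it is $\exp(\Omega(N/W))$, which is superpolynomial when $N\ge W\log^2W$.

**Theorem 3.** *Let $W$ be a multiple of $8$. Consider feasible sets that are intersections of $\mathcal D$ with convex sets and contain a known cube of radius $\lfloor W/24\rfloor$, but need not be closed upward. Finding with probability at least $1/2$ a feasible staffing of headcount below $\mathrm{OPT}+NW/4$ requires, in the worst case, at least*
$$\tfrac14\exp\big(N/(16W^2)\big)-1$$
*pass/fail tests.*

Thus Corollary 1 cannot follow from a method for general convex bodies.

## 7 Conclusions

Simultaneous perturbation can solve constrained discrete staffing problems with a global guarantee, even when the constraint values say nothing about slopes. Under monotonicity and convexity of the feasible region, the price of a polynomial budget in high dimension is $\sqrt W$ workers per pool, up to logarithms.

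We have not settled the case of few, very large pools. For $W\gg N$, Theorem 2 forces an excess of about $\sqrt N$ per pool. Corollary 1 and the method of Belloni et al. give about $\min\{\sqrt W,N\}$. Reducing the logarithmic factors to a practical size also remains open.

## A Appendix: Convergence Analysis

Inequalities between absolute constants and powers of $p$ hold because $C_0$ is large. Call a quantity *negligible* if it is at most $(2NW)^C\delta^{c}$, where $C,c>0$ do not depend on $C_0$. Such quantities can be made arbitrarily small by increasing $C_0$. Note that $\Lambda$, $s$, $R$, $B$ and $\rho$ are all at most $W$.

### Proof of Lemma 1

Let $F=\{x\in\mathcal D:G(x)\le\tau\}$. By (A3), $\mathrm{conv}F\cap\mathbb Z^N=F$. By (A2), setting one coordinate to $W$ maps $F$ into itself, and hence maps $\mathrm{conv}F$ into itself. By convexity, $\mathrm{conv}F$ is therefore closed under increasing any coordinate up to $W$.

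If an integer point $x$ dominates a point of $\mathrm{conv}F$, it follows that $x\wedge W\mathbf 1\in F$, so $G(x)\le\tau$. The converse is immediate. ∎

### Proof of Lemma 2

Let $j=\lceil\log_2(4/\zeta)\rceil$, and record the outputs once every $jt_{\rm mix}$ steps. Given the past, the law of the next recorded state is within $2^{-j}$ of $\pi_x$ in total variation. The conditional mean of each output is therefore within $\zeta/2$ of its stationary mean. Average $O(\zeta^{-2}\log(4q/\eta))$ records, and apply the Azuma–Hoeffding inequality to each of the $q+1$ outputs. ∎

### Proof of Lemma 3

**Part 1.** By construction, for $i\in S\setminus S_0$,
$$\gamma_i\le\langle\gamma,\nu_i\rangle\le\gamma_i+2\Lambda\le2\gamma_i .$$
Hence $\|\beta\|_\infty\le2\Lambda$ and $\|\nu_i\|_1\le4\gamma_i$. At most $4\Lambda n$ entries of the cyclic list are used, and its period is at least $n/2$. Therefore
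$$\sum_i\nu_{ij}\le8\Lambda\qquad(j\in S_0), \tag{4}$$
which proves part 1.

**Part 2.** By (4) and Cauchy–Schwarz, $(Am)_j^2\le9\Lambda\big(m_j^2+\sum_i\nu_{ij}m_i^2\big)$ for $j\in S_0$. The other coordinates of $Am$ equal those of $m$. Summing with the weights $\gamma$ gives $Q(Am)\le19\Lambda Q(m)$.

Let $m$ be small, and write $k=k(m)=Am+\ell e_o$. Since $0<\langle\gamma,k\rangle\le B\le R$, we have
$$|\ell|\gamma_o=|\langle\gamma,k\rangle-\langle\beta,m\rangle|\le2\Lambda^2R .$$
Thus $Q(\ell e_o)\le8\Lambda^4R^2$, and
$$Q(k)\le38\Lambda^3R^2+16\Lambda^4R^2\le\Lambda^5R^2/2 .$$
By (1), $\Lambda Q(k)/s\le B/2$, whereas $\langle\gamma,k\rangle\ge B-2\Lambda\ge1+B/2$. Also $\|k\|_\infty\le\sqrt{2Q(k)}\le s/\Lambda$. So $k$ is improving. The vectors $\pm R_ie_i$ are small, so this covers types (a) and (c).

A move of type (b) is $k=\sigma_i\pm(e_i-\nu_i)$. It has $|k_j|\le2\nu_{ij}\le16\Lambda$ for $j\in S_0$. Hence $\|k\|_\infty\le s/\Lambda$ and
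$$Q(k)\le\gamma_i+32\Lambda\langle\gamma,\nu_i\rangle\le65\Lambda\gamma_i .$$
Since $B_i=\Lambda^6\gamma_i/s$, this gives $\Lambda Q(k)/s\le B_i/2$. Finally,
$$1+B_i/2\le B_i-2\Lambda\le\langle\gamma,k\rangle\le B_i+4\Lambda\le2B_i .$$

**Part 3.** For $|\lambda|\le1$ and $i\in S_1$,
$$Ee^{\lambda\Delta_i}=e^{\rho(\cosh\lambda-1)}\le e^{\rho\lambda^2}.$$
Taking $\lambda=\pm1/\max\{1,\sqrt\rho\}$ shows that $\|\Delta\|_\infty\le p\max\{1,\sqrt\rho\}$, except with probability $2Ne^{1-p}$. The same estimate gives $E\exp\big(\pm\langle\beta,\Delta\rangle/(2\Lambda R)\big)\le e$. So $|\langle\beta,\Delta\rangle|\le2p\Lambda R$, except with probability $2e^{1-p}$.

Put $Y=\sum_{i\in S_1}\gamma_i1\{\Delta_i\ne0\}$. If $\rho\ge1$, then $\rho Y\le\Lambda R^2$ always. If $\rho<1$, use $P(\Delta_i\ne0)\le\rho$ and $\gamma_i\le R^2$ to get
$$Ee^{Y/R^2}\le\exp\Big(2\rho\sum_i\gamma_i/R^2\Big)\le e^{2\Lambda}.$$
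In this case $Y\le3\Lambda R^2$, except with probability $e^{-\Lambda}$.

The exceptional probabilities sum to at most $\delta$. Outside these events,
$$Q(3\Delta)\le27p^2\Lambda R^2\le\Lambda^2R^2,\qquad|\langle\beta,3\Delta\rangle|\le6p\Lambda R\le\Lambda^2R .\qquad ∎$$

### Proof of Lemma 4

For nonempty $S$, consider the potential
$$U=\frac1n\sum_{i\in S}\log d_i-\sum_{i\in S}\Big(\frac{2s}{d_i}\Big)^p-\log(2W)\sum_{j=1}^n\frac1j .$$
Initially $d_i\ge4s$, so its initial value satisfies $U_0\ge-1-(1+\log N)\log(2W)$. In particular, $\log W-U_0\le p^2/2$.

**The condition $U\ge U_0$ implies (2).** Since $d_i\le W$ on $S$, this condition gives
$$\sum_{i\in S}(2s/d_i)^p\le p^2/2\le2^p .$$
Hence $d_i\ge s$ and $\sum_iw_i\le n(1+p^3/2)\le\Lambda n$. Moreover $sh_i/d_i\in[\frac12,1]$, so $\gamma_i\in[w_i/2,w_i]$. This proves (2).

**Each move increases $U$.** Under (2), a trial move $k$ is improving by Lemma 3. It multiplies $d_i$ by $1+z_i$, where $z_i=h_ik_i/d_i$ and $|z_i|\le1/\Lambda$. In this range,
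$$\log(1+z)\ge z-z^2,\qquad(1+z)^{-p}\le1-pz+2p^2z^2 .$$
With $S$ held fixed, the increase of $U$ is therefore at least
$$\frac1n\sum_iw_i(z_i-2pz_i^2)\ge\frac1{ns}\Big(\langle\gamma,k\rangle-\frac{2p}sQ(k)\Big)\ge\frac1{Ns}.$$

Next remove from $S$, one at a time, the pools that have reached $W$. If none remains, the procedure stops. Otherwise no removal decreases $U$. Indeed, all the numbers $\log d_i$ lie in $[0,\log(2W)]$, so removing one of $n$ lowers their average by at most $\log(2W)/n$. The last term of $U$ rises by exactly that amount, and the middle term also rises.

By induction, $U\ge U_0$ and (2) hold throughout. Since $U\le\log W$, there are at most $Nsp^2/2+1\le Ns\Lambda$ moves.

**Levels and reliability.** An accepted point has $G>t-2\kappa-\zeta\ge t-3\kappa$, so the inequality $G(x)>t$ is preserved. Also $t\ge\epsilon/2-3Ns\Lambda\kappa\ge\kappa$.

At an unreliable state, Lemma 3 shows that with probability at least $\delta$ the vector $3\Delta$ is small but $\Delta$ is not good. Such a perturbation triggers a move. The probability of passing from this state to step 4 is thus at most $(1-\delta)^{\delta^{-2}}\le\delta$. Sum over the at most $Ns\Lambda+1$ states visited. ∎

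### Proof of Lemma 5

For $m\in\mathbb R^S$, define the height
$$\phi(m)=\inf\{\langle\gamma,k\rangle:\ k\in Am+\mathbb Re_o,\ x+h\odot k\in K_\tau\}.$$
It is convex. It may equal $+\infty$, but never $-\infty$, because $K_\tau\subseteq\mathbb R_+^N$. By Lemmas 1 and 4, $x\notin K_\tau$. As $K_\tau$ is closed upward, $\phi(0)\ge0$.

No trial move was accepted at the final state. The moves of types (a) and (b) therefore lead to points with $G\le t-\kappa\le\tau$. Consequently,
$$\phi(\pm R_ie_i)\le B\quad(i\in S_1),\qquad \phi(\sigma_i\pm e_i)\le2B_i\quad(i\in S\setminus S_1). \tag{5}$$
The arguments in (5) positively span $\mathbb R^S$. So $0$ is interior to the domain of $\phi$, and $\phi(0)\le B$.

Call an affine function $\ell$ *admissible* if $\ell\le\phi$ and $\ell(0)\ge-B$. Let $\psi$ be the supremum of the admissible functions. A function supporting $\phi$ at $0$ is admissible, so $\psi(0)=\phi(0)$. Since $\psi\le\phi$, part 1 follows.

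**Part 2.** Let $\xi$ be the slope of an admissible function. For $i\in S_1$, (5) gives
$$|\xi_i|\le\frac{2B}{R_i}\le\frac{4B\sqrt{\gamma_i}}R\le\frac{6\gamma_i}{\Lambda^3}=:L_i .$$
In particular, $|\xi_j|\le\gamma_j$ on $S_0$. For $i\in S\setminus S_1$, (5) then gives
$$|\xi_i|\le2B_i+B+\langle\gamma,\sigma_i\rangle\le5B_i=\frac{5\Lambda^6\gamma_i}s=:L_i .$$
Thus $\psi$ is finite and has these Lipschitz constants. Summing them with (2) proves part 2.

**Part 3.** Let $\Delta$ be good, so that $\phi(\pm3\Delta)\le B$. Then $\Delta$ is interior to the domain of $\phi$, and $\phi(\Delta)\le B$. From
$$0\le\phi(0)\le\tfrac34\phi(\Delta)+\tfrac14\phi(-3\Delta)$$
we get $\phi(\Delta)\ge-B/3$. An affine function $\ell$ supporting $\phi$ at $\Delta$ has
$$\ell(0)=\tfrac12\big(3\ell(\Delta)-\ell(3\Delta)\big)\ge-B .$$
It is therefore admissible, and $\psi(\Delta)=\phi(\Delta)$.

Along $A\Delta+\mathbb Ze_o$, successive values of $\langle\gamma,k\rangle$ differ by $\gamma_o$. Since $|\phi(\Delta)|\le B$, Lemma 1 gives $0\le\phi^\circ(\Delta)-\phi(\Delta)\le\gamma_o$. For good $\Delta$ we thus have
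$$\psi(3\Delta)\le B,\qquad|\phi^\circ(\Delta)-\psi(\Delta)|\le2\Lambda .$$

For every $\Delta$, each of $|\psi(\Delta)|$, $|\psi(3\Delta)|$ and $|\phi^\circ(\Delta)|$ is at most $B+n\|\Delta\|_\infty$. The fourth moment of this bound is at most a fixed power of $2NW$, because $E\Delta_i^4\le3\rho^2+\rho$. The event that $\Delta$ is not good has probability at most $2\delta$. By Cauchy–Schwarz, it contributes negligibly to both expectations in part 3. ∎

### Proof of Lemma 6

For any function $F$ of at most linear growth, the Poisson identity reads
$$E[P_i^\pm F(\Delta)]=\tfrac\rho2\,EF(\Delta\pm e_i). \tag{6}$$
Taking $F=\psi$ gives the formula for $g_i$.

Put $\bar v=v/V$. Let $\varsigma_i$ be the sign of $v_i$, taken as $+$ when $v_i=0$. Define
$$P_i=P_i^{\varsigma_i},\qquad D_i=\psi(\Delta)-\psi(\Delta-\varsigma_ie_i),\qquad z_i=\bar v_i(P_i+\rho/2).$$
By (6), $E[(P_i+\rho/2)D_i]=\rho\varsigma_ig_i$. Every subgradient $\xi$ of $\psi$ at $\Delta$ satisfies $D_i\le\varsigma_i\xi_i$. Hence, for every outcome,
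$$\sum_i|z_i|D_i\le\langle\xi,z\rangle\le\psi(\Delta+z)-\psi(\Delta).$$
Take expectations and use $E\psi(\Delta)\ge\psi(0)\ge0$ to obtain
$$\rho\langle g,\bar v\rangle\le E\psi(\Delta+z). \tag{7}$$

Write $z=\rho\bar v+z'$. Then $z'=|\bar v|\odot E[\Delta\mid(P_i)_i]$, so
$$E\psi(3z')\le E\psi(3|\bar v|\odot\Delta)\le E\psi(3\Delta).$$
The first inequality is Jensen's. The second is the contraction principle: the map $\alpha\mapsto E\psi(3\alpha\odot\Delta)$ is convex on $[-1,1]^{S_1}$ and equals $E\psi(3\Delta)$ at every vertex.

Since $3\rho\le V$ and $0\le\psi(0)\le E\psi(3\Delta)$, we also have
$$\psi(3\rho\bar v)\le\frac{3\rho}V\psi(v)+E\psi(3\Delta).$$
Now $\Delta+z$ is the average of $3\Delta$, $3z'$ and $3\rho\bar v$. By convexity,
$$E\psi(\Delta+z)\le E\psi(3\Delta)+\frac\rho V\psi(v).$$
Combine this with (7) and multiply by $V/\rho$. ∎

### Proof of Proposition 7

A feasible $y$ exists, so $G(W\mathbf 1)\le0$. By Lemma 4, $S$ never becomes empty.

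**Second moment.** At any final state, $|\hat\phi|\le B$, and Lemma 3 gives $E\langle\Delta,A^{-1}e_i\rangle^2\le81\Lambda^2n\rho$. Since $\sqrt{n/\rho}=n/R$, formula (3) yields
$$(Ea_i^2)^{1/2}\le\frac{\Lambda n+9\Lambda Bn/R}{ns}\le\frac{\Lambda+1}s\le W^{-1/2}.$$
This proves the second claim. The same bound holds for the vector $a^\circ$ obtained by using $\phi^\circ$ in place of $\hat\phi$.

**The mean with exact values.** Condition on a reliable final state and on $\tau$, and take $\psi$ from Lemma 5. Define the vectors
$$g=E[\psi(\Delta)\Delta]/\rho,\qquad g^\circ=E[\phi^\circ(\Delta)\Delta]/\rho,$$
which are supported on $S_1$. For $i\in S$ put $u_i=(y_i-x_i)/h_i$ and $b_i=d_i/h_i$. Then $\|u\|_\infty\le W$, $\|u+b\|_\infty\le W$ and $\|b\|_\infty\le2s$. By (3),
$$ns\,E\langle a^\circ,y-\theta\rangle=\langle\gamma,b\rangle+\big[\langle\gamma,u\rangle-\langle g,A^{-1}u\rangle\big]-\langle g,A^{-1}b\rangle-\langle g^\circ-g,A^{-1}(u+b)\rangle. \tag{8}$$
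We bound the four terms in order. Put $V=9\Lambda W$, which is at least $3\rho$ by (1).

*The margin.* We have $\langle\gamma,b\rangle=s\sum_iw_i\ge ns$.

*The error of the cut.* The point $x+h\odot u$ agrees with $y$ on $S$ and is at least $W$ elsewhere. Since $\tau\ge0$, it lies in $K_\tau$. Let $v=A^{-1}u$, so that $\|v\|_\infty\le V$. Apply Lemma 6 to the restriction of $\psi$ to $\mathbb R^{S_1}$, and then apply Lemma 5:
$$\langle g,v\rangle\le\psi(v_{S_1})+\frac{2BV}\rho\le\psi(v)+\frac{5\Lambda^7nV}s+\frac{2\Lambda^6nV}s\le\langle\gamma,u\rangle+\frac{63\Lambda^8nW}s .$$
By (1), the bracket in (8) is at least $-63ns/\Lambda^6$.

*The correction to the margin.* Lemma 6 gives $|g_i|\le L_i$. Hence
$$|\langle g,A^{-1}b\rangle|\le\frac{6n}{\Lambda^2}\cdot18\Lambda s=\frac{108ns}\Lambda .$$

*The rounding error of the height.* Let $v'=A^{-1}(u+b)$. Then $E\langle\Delta,v'\rangle^2\le\rho nV^2$. By Cauchy–Schwarz, Lemma 5 and (1),
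$$|\langle g^\circ-g,v'\rangle|\le3\Lambda V\sqrt{n/\rho}=\frac{27\Lambda^{11}nW}s\le\frac{27ns}{\Lambda^3}.$$

Together these bounds give $E\langle a^\circ,y-\theta\rangle\ge1-198/\Lambda\ge3/4$.

**Exceptional events.** Step 4 examines at most $4B+1$ points, and $\tau$ is drawn afterward. A comparison in step 5 is wrong only if $\tau$ lies between a value and its estimate. So $P(a\ne a^\circ)\le(4B+1)\zeta/\kappa$, which is negligible. By Lemma 4, the probability of an unreliable final state is also negligible.

Both $\langle a,y-\theta\rangle$ and $\langle a^\circ,y-\theta\rangle$ have second moment at most $N^2W$. By Cauchy–Schwarz, the exceptional events change the lower bound negligibly. Hence $E\langle a,y-\theta\rangle\ge1/2$. ∎

### Proof of Theorem 1

Suppose first that every estimate has error at most $\zeta$. An output at level $J_0$ then satisfies $G(x)\le\epsilon$ and $J(x)\le J_0+\epsilon$.

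Let $y$ attain $J_r^*$, so that $y\in[0,W-r]^N$. Let $J_0$ be the first level with $J_0\ge J_r^*$. It suffices to show that SAFE is likely to stop at this level if it has not stopped earlier.

The inputs to Cut satisfy its requirements, because $\theta+4s\mathbf 1\le x\le\theta+(r-4s)\mathbf 1$. For a call on $G$, Proposition 7 gives $E\langle a,y-\theta\rangle\ge1/2$, conditionally on the past. The function $G'$ is also nonincreasing and satisfies (A3), and $(W-r)\mathbf 1-y$ is feasible for it. After the change of sign, a call on $G'$ gives the same inequality.

Projection does not increase the distance to $y$. Each update therefore lowers the conditional expectation of $\|\theta-y\|_2^2$ by at least
$$2\cdot\frac W{2N}\cdot\frac12-\Big(\frac W{2N}\Big)^2\frac NW=\frac W{4N}.$$
The initial squared distance is at most $NW^2$, so the expected number of updates at this level is at most $4N^2W$. By Markov's inequality, the level is exhausted with probability at most $1/10$.

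By Lemma 4 and the bound $\delta^{-2}\le e(2NW)^{C_0}$, SAFE requests at most $T=(2NW/\epsilon)^{O(1)}$ estimates. Also $1/\zeta=(2NW/\epsilon)^{O(1)}$. Apply Lemma 2 with $\eta=1/(10T)$, and stop the run after $T$ estimates. With probability at least $9/10$, the actual run coincides with the run in which all errors are clipped to $[-\zeta,\zeta]$. The argument above applies to the latter run, so the total failure probability is at most $1/5$. ∎

### Proof of Corollary 1

Work on $\{0,\dots,2W\}^N$, and let $r$ be the corresponding parameter. If $r>W$, output $W\mathbf 1\in F$. Otherwise run SAFE with
$$G(x)=1\{x\wedge W\mathbf 1\notin F\},\qquad J(x)=\frac{\langle\omega,x\rangle}{2W\sum_i\omega_i},\qquad\epsilon=\frac1{2W}.$$
These functions satisfy (A2), and they satisfy (A3) by Lemma 1. Each can be evaluated exactly with at most one test. Every $y\in F$ is a candidate in the definition of $J_r^*$.

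By the proof of Theorem 1, with probability at least $4/5$ the output satisfies $x\wedge W\mathbf 1\in F$, and the cost of this point exceeds the optimum by at most $(r+2)\sum_i\omega_i$. ∎

## B Appendix: Proofs of the lower bounds

In both proofs, $v_1,\dots,v_{N/2}$ are independent uniform signs and $v_{i+N/2}=-v_i$. Thus $\sum_iv_i=0$.

### Proof of Theorem 2

Put $s_0=24r_0$ and $\lambda=s_0+\frac12$, and write $z=x-2s_0^2\mathbf 1$. For $a\in(\mathbb Z+\frac12)^N$ with $\|a\|_\infty\le\lambda$, define
$$\ell_a(x)=\langle a,z\rangle-\tfrac12\|a\|_2^2+\tfrac N8-\lambda\sum_iz_i .$$
Each $\ell_a$ is nonincreasing. Let $G_0=\max_a\ell_a$. Choosing $a_i=\pm\frac12$ with the sign of $z_i$ gives $G_0(x)\ge-\lambda\sum_iz_i$. So every point feasible for $G_0$ has headcount at least $2s_0^2N$.

Let
$$y_v=(2s_0^2-r_0)\mathbf 1+s_0^2v\in\mathcal D,\qquad G_v=\max\{\ell_a:\ \ell_a(y_v)\le0\}.$$
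The calculation below, at $z=0$, shows that this family is nonempty. The function $G_v$ is convex and nonincreasing, and $y_v$ is feasible for it. So for $G_v$ we have $\mathrm{OPT}\le(2s_0^2-r_0)N$.

Fix an integer point $x$, and let $\bar z$ be $z$ clipped to $[-\lambda,\lambda]^N$. The maximum defining $G_0(x)$ separates over coordinates. It is attained at
$$a_i=\begin{cases}z_i-v_i/2,&|z_i|\le s_0,\\ \bar z_i,&|z_i|>s_0.\end{cases}$$
In both cases, $s_0^2a_iv_i-a_i^2/2\le s_0^2(\bar z_iv_i-\frac12)$. Therefore
$$\ell_a(y_v)\le s_0^2\Big(\langle\bar z,v\rangle-\frac N2\Big)+\frac N8+2r_0\lambda N\le s_0^2\Big(\langle\bar z,v\rangle-\frac N4\Big).$$
So $G_v(x)=G_0(x)$ whenever $\langle\bar z,v\rangle\le N/4$. By Hoeffding's inequality,
$$P\big(G_v(x)\ne G_0(x)\big)\le e^{-N/(64\lambda^2)}\le e^{-N/(40000r_0^2)}.$$

Fix the random seed of an algorithm that makes at most $T$ queries, and run it on $G_0$. Its queries and its output do not depend on $v$. Except with probability $(T+1)e^{-N/(40000r_0^2)}$, the functions $G_v$ and $G_0$ agree at all these points. The run on $G_v$ is then identical, and its output is either infeasible or has headcount at least $\mathrm{OPT}+r_0N$. Averaging over the seed proves the bound. ∎

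### Proof of Theorem 3

Write $W=8w$ and $z=x-7w\mathbf 1$. Let
$$F_0=\{x\in\mathcal D:\|z\|_\infty\le w\},\qquad F_v=\Big\{x\in\mathcal D:\ \Big\|z-\frac{\langle v,z\rangle}N(v-\mathbf 1)\Big\|_\infty\le w+\frac12\Big\}.$$
Each $F_v$ is the intersection of $\mathcal D$ with a convex set, and it contains all integer points with $\|z\|_\infty\le w/3$. It also contains the point with $z=3w(v-\mathbf 1)$, whose headcount is $4wN$. Every point of $F_0$ has headcount at least $6wN=4wN+NW/4$.

If $|\langle v,z\rangle|<N/4$, the subtracted vector has sup norm below $1/2$. The sets $F_v$ and $F_0$ then agree at the integer point $x$. For fixed $x\in\mathcal D$, Hoeffding's inequality bounds the probability of the contrary event by $2e^{-N/(16W^2)}$. The final argument in the proof of Theorem 2 now gives the result. ∎
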